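\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\eps{\varepsilon}
\def\Re{\operatorname{Re}}
\def\Be{\operatorname{Be}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{predl}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\centerline{\bf Characterization of Exponential, Gamma and Normal Laws}
\centerline{\bf by Fisher's Distribution with Large Unequal Degrees of Freedom}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The ratio of the means of two independent gamma samples of sizes $k$ and $m$ from the same population has Fisher's distribution. For $k=m=1$ the converse is known to be false. We prove the converse for a single pair $(k,m)$, with no assumptions of smoothness or moments, provided that the larger number of degrees of freedom is sufficiently large, the smaller one is bounded away from zero, and $k/m$ is bounded away from one. Thus, for all pairs $(k,m)$ outside a set of density zero, the exponential law is characterized by the distribution of this one statistic. Likewise, for each sufficiently large $m$, Student's distribution of the ratio of one observation to the root mean square of $m$ others characterizes the centered normal law. For $k=m$ the converse always fails, even among infinitely divisible laws with exponential tails. Whenever the characterization holds, the corresponding Kolmogorov type test of exponentiality is consistent against all alternatives. The threshold for the degrees of freedom is not explicit.
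\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent identically distributed (i.i.d.) positive random variables. Fix integers $k,m\ge1$ and a number $\alpha>0$, and put
$$
Y=X_1+\dots+X_k,\qquad S=X_{k+1}+\dots+X_{k+m},\qquad a=k\alpha,\qquad b=m\alpha .
$$
We say that the law of $X_1$ has the property ${\cal F}(k,m,\alpha)$ if
$$
\frac{Y/k}{S/m}\quad\mbox{has Fisher's distribution } F_{(2a,2b)} .
$$
Every gamma law with shape parameter $\alpha$ has this property. The case $\alpha=1$ corresponds to exponential observations, and $\alpha=1/2$ to the squares of centered normal ones. Do other laws have it?

For $k=m=1$ they do. This goes back to Mauldon \cite{Mau}, and the exceptional laws were studied by Laha \cite{Laha} and Kotlarski \cite{Kot67}. Nevertheless, ${\cal F}(1,1,1)$ was used as a characterization of the exponential law in \cite{NouArg}. Nikitin and Volkova \cite{NV} pointed out the mistake. They showed that tests based on this property have high local Bahadur efficiency against common alternatives, although they are not consistent against all of them. They also suggested building further tests on the requirement that {\it one statistic has a prescribed distribution}.

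The classical way to restore uniqueness is to prescribe the {\it joint} law of several ratios. Kotlarski characterized the gamma law by the joint law of $X_1/X_3$ and $X_2/X_3$ \cite{Kot67}, and the normal law by the joint law of several Student ratios \cite{Kot66}. The characterizations of the exponential law by normalized total times on test are of the same kind, see \cite{XY} and the references there. Bondesson \cite{Bon} studied the related question for the one-sample $t$-statistic, which we do not treat. A general account of such problems is given in \cite{KLR}. We know of no earlier result in which a single property ${\cal F}(k,m,\alpha)$ determines the law of $X_1$ up to scale among all laws.

The aim of this paper is to show that, apart from a thin set of parameters, one Fisher ratio is enough.

\begin{theorem}\label{main}
For any $a_0>0$ and $\rho\in(0,1)$ there is $b_0=b_0(a_0,\rho)$ with the following property. Suppose that $a=k\alpha$ and $b=m\alpha$ satisfy
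$$
a_0\le\min(a,b)\le\rho\max(a,b),\qquad \max(a,b)\ge b_0 .
$$
Then the only laws on $(0,\infty)$ with the property ${\cal F}(k,m,\alpha)$ are the gamma laws with shape parameter $\alpha$.
\end{theorem}

\begin{cor}\label{cor1}
{\rm i)} For fixed $\alpha$, in particular for the exponential law, ${\cal F}(k,m,\alpha)$ is a characterization for all pairs $(k,m)$ outside a set on which $|k-m|=o(k+m)$ as $k+m\to\infty$. For instance, ${\cal F}(1,m,1)$ characterizes the exponential law for each sufficiently large $m$.

{\rm ii)} For fixed $k\ne m$, ${\cal F}(k,m,\alpha)$ is a characterization for each sufficiently large $\alpha$.

{\rm iii)} There is $m_0$ such that the following holds for each $m\ge m_0$. If $Z_0,\dots,Z_m$ are i.i.d., $\P(Z_0=0)=0$, and
$$
\frac{Z_0}{\sqrt{(Z_1^2+\dots+Z_m^2)/m}}
$$
has Student's distribution with $m$ degrees of freedom, then $Z_0$ is normal with mean zero.
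\end{cor}

On the diagonal $k=m$ the situation is the opposite, however large the samples are.

\begin{theorem}\label{diag}
For any $k\ge1$, $\alpha>0$ and $\eta\in(0,1)$ there is a law on $(0,\infty)$ which has the property ${\cal F}(k,k,\alpha)$ and is not a gamma law. It can be chosen infinitely divisible, with Laplace transform $\exp\int_0^\infty(e^{-\lambda x}-1)\ell(x)\,dx$, where
$$
(1-\eta)\,\alpha x^{-1}e^{-x}\le \ell(x)\le(1+\eta)\,\alpha x^{-1}e^{-x}.
$$
\end{theorem}

Theorem \ref{main} is proved in Section 2. We measure the distance to the gamma law by a positive quadratic functional $\eps^2$ of Laplace transforms, and the property $\cal F$ turns $\eps^2$ into a contour integral. The main difficulty is that $\eps$ may be arbitrarily small for given $b$, so the remote part of the contour must be estimated {\it relative to} $\eps^2$. This is possible because the Mellin transforms involved have no zeros in a wide strip. What remains is a linear problem, which we diagonalize. Theorem \ref{diag} is proved in Section 3, and Section 4 contains the application to testing.

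\section{Unequal degrees of freedom}

Passing to the reciprocal ratio if necessary, we may assume that $a\le b$. Suppose that Theorem \ref{main} is false. Then there is a sequence of triples $(k,m,\alpha)$ with
$$
a_0\le a\le\rho b,\qquad b\to\infty,
$$
and a sequence of laws with the property ${\cal F}(k,m,\alpha)$, none of which is a gamma law with shape $\alpha$. We omit the index of the sequence and pass to subsequences freely. All limits are taken as $b\to\infty$, and all inequalities are asserted for sufficiently large $b$. The letter $C$ denotes positive constants depending only on $a_0$ and $\rho$. We put
$$
r=a/b,\qquad p=1/r=m/k\le b/a_0,\qquad d=b-a\ge(1-\rho)b,
$$
and always write $z=\sigma+it$. The beta function is denoted by $\Be$. We often use the elementary bounds
\begin{equation}\label{elem}
x^s\le\Gamma(x+s)/\Gamma(x)\le(x+s)^s,\qquad x>0,\ s\ge1 .
\end{equation}

\subsection{Mellin transforms and a priori bounds}

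Let
$$
M(z)=\E Y^z,\quad N(z)=\E S^{-z},\quad M_0(z)=\frac{\Gamma(a+z)}{\Gamma(a)},\quad N_0(z)=\frac{\Gamma(b-z)}{\Gamma(b)} .
$$
By independence, $MN=M_0N_0$ on the interval $(-a,b)$. Hence $M$ and $N$ are finite there, and they are analytic and satisfy the same identity in the strip $-a<\sigma<b$. So the function
$$
q=N/N_0=M_0/M
$$
is analytic and {\it has no zeros} in this strip. We choose the scale so that $\E Y=a$. Then $q(1)=1$, $\E S=b$ and $\E S^{-1}=1/(b-1)$.

Consider the Laplace transforms $A(\lambda)=\E e^{-\lambda Y}$ and $B(\lambda)=\E e^{-\lambda S}$, together with their gamma counterparts $A_0=(1+\lambda)^{-a}$ and $B_0=(1+\lambda)^{-b}$. Note that $B=A^p$ and $B_0=A_0^p$.

\begin{lem}\label{apriori}
{\rm a)} $A(\lambda)\le(1+\lambda/3)^{-a}$ for $\lambda\ge0$.

{\rm b)} $2^{-\sigma}\le q(\sigma)\le3^\sigma$ for $1\le\sigma\le b/2$.

{\rm c)} $B(\mu/b)\to e^{-\mu}$ for fixed $\mu\ge0$, and $q(z)\to1$ for fixed $z$ with $\sigma>0$.
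\end{lem}

\begin{proof}
a) Let $V=(b-1)/S_0$, where $S_0$ has the standard gamma law with shape $b$. We use in turn Jensen's inequality given $Y$, the known law of $Y/S$, and the reverse Minkowski inequality with exponent $-a$:
$$
A(\lambda)\le\E e^{-\lambda(b-1)Y/S}=\E(1+\lambda V)^{-a}\le\big(1+\lambda(\E V^{-a})^{-1/a}\big)^{-a}.
$$
Since $\Gamma(a+b)/\Gamma(b)\le(a+b)^a$, we have $(\E V^{-a})^{-1/a}\ge(b-1)/(a+b)\ge1/3$.

b) By a), $B(\lambda)\le B_0(\lambda/3)$. As $\Gamma(\sigma)N(\sigma)=\int_0^\infty\lambda^{\sigma-1}B\,d\lambda$, this gives $q(\sigma)\le3^\sigma$. Further, $N(\sigma)\ge b^{-\sigma}$ by Jensen's inequality, and $N_0(\sigma)\le(b-\sigma)^{-\sigma}$ by (\ref{elem}).

c) We have $\E(S/b+b/S-2)=1/(b-1)\to0$, so $S/b\to1$ in probability. By b), each fixed moment of $b/S$ stays bounded. Hence $b^zN(z)\to1$, and also $b^zN_0(z)\to1$.
\end{proof}

Put $\Delta=B-B_0$. Then $\Delta=p\,v\,(A-A_0)$, where
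$$
v=\int_0^1\big((1-u)A_0+uA\big)^{p-1}du .
$$
The weight $v$ lies between $B^{1-r}$ and $B_0^{1-r}$, and Lemma \ref{apriori} a) gives
\begin{equation}\label{v}
p^{-1}(1+\lambda)^{-d}\le v(\lambda)\le(1+\lambda/3)^{-d}.
\end{equation}
Our measure of distance from the gamma law is the number $\eps\ge0$ defined by
$$
\eps^2=\int_0^\infty\frac{\Delta^2}{v}\,\frac{d\lambda}{\lambda}=p\int_0^\infty(A-A_0)\,\Delta\,\frac{d\lambda}{\lambda}.
$$
Both $A-A_0$ and $\Delta$ are $O(\lambda^2)$ at zero and decay at least like a power at infinity, so $\eps<\infty$. By assumption, $\eps>0$.

Write $\widehat f(z)=\int_0^\infty\lambda^{z-1}f(\lambda)\,d\lambda$, and put $G(z)=\Gamma(z)N_0(z)$. By Fubini's theorem and analytic continuation,
\begin{align*}
\widehat\Delta(z)&=G(z)\,(q(z)-1), && -\min(a,2)<\sigma<b,\\
\widehat{(A-A_0)}(-z)&=\Gamma(-z)M_0(z)\,(1/q(z)-1), && -a<\sigma<2 .
\end{align*}
The Cauchy--Schwarz inequality and (\ref{v}) yield, for $0<\sigma<d/2$,
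\begin{equation}\label{K}
|q(z)-1|\le\eps K(z),\qquad K(z):=\frac{3^\sigma\Be(2\sigma,d-2\sigma)^{1/2}}{|G(z)|}.
\end{equation}

\subsection{An integral identity}

Parseval's formula gives
\begin{equation}\label{id}
\eps^2=\frac1{2\pi i}\int_{\sigma=3/2}\kappa\,\Big(\frac1q-1\Big)(q-1)\,dz,\qquad \kappa(z)=p\,\Gamma(z)\Gamma(-z)M_0(z)N_0(z).
\end{equation}
For $0<\delta\le(1-\rho)/8$ consider the upward oriented contour
$$
\Lambda=\{\sigma+it:\ \sigma=3/2+\delta\min(|t|,b)\}.
$$
It lies in the strip $3/2\le\sigma\le d/4$. The closed region between $\Lambda$ and the line $\sigma=3/2$ contains no poles of $\kappa$.

The function $M_0N_0$ is log-convex on $[0,d]$ and equals 1 at both ends, so $|M_0N_0|\le1$ in this region. Next, $M_0N_0q=M_0N$ and $M_0N_0/q=MN_0$. Each of the four Mellin transforms is bounded in modulus by its value at $\sigma$, so by Lemma \ref{apriori} b) both products are at most $3^\sigma$ in modulus. Finally, $\Gamma(z)\Gamma(-z)=-\pi/(z\sin\pi z)$. Hence in the same region
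\begin{equation}\label{tail}
|\kappa|\,(1+|q|+1/|q|)\le Cb\,e^{-2|t|},\qquad |t|\ge1 .
\end{equation}
In particular, the line in (\ref{id}) may be replaced by $\Lambda$.

\begin{lem}\label{contour}
One can choose $\delta=\delta(a_0,\rho)$ so that, with
$$
\Omega(z)=C\Big(\frac{a+\sigma}{b}\Big)^{1/2}\frac{2^{-\sigma}}{1+t^2},
$$
we have $|\kappa|K^2\le\Omega$ on $\Lambda$, and $|\kappa/q|K^2\le\Omega$ on $\Lambda\cap\{|t|\le\delta b\}$.
\end{lem}

\begin{proof}
Until $\delta$ is chosen, the constants do not depend on it. We have
\begin{equation}\label{kK}
|\kappa|K^2=p\,\Big|\frac{\Gamma(-z)}{\Gamma(z)}\Big|\,\Big|\frac{M_0(z)}{N_0(z)}\Big|\,9^\sigma\Be(2\sigma,d-2\sigma).
\end{equation}
If $|t|\ge1$, then $\sigma\le2|t|$, and the digamma function satisfies $\Re\psi(x+it)\ge\ln|z|-C$ for $|x|\le\sigma$. Integration over $x\in[-\sigma,\sigma]$ gives
$$
|\Gamma(-z)/\Gamma(z)|\le(C/|z|)^{2\sigma}.
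$$
This also holds for $|t|\le1$, where $3/2\le\sigma\le13/8$. By (\ref{elem}),
\begin{equation}\label{beta}
\Be(2\sigma,d-2\sigma)\le(4\sigma/d)^{2\sigma},\qquad M_0(\sigma)\le(a+\sigma)^\sigma,\qquad N_0(\sigma)\ge b^{-\sigma}.
\end{equation}
Now use the product formula
$$
|\Gamma(x+it)|^2/\Gamma(x)^2=\prod_{j\ge0}\big(1+t^2/(x+j)^2\big)^{-1}.
$$
Since $a+\sigma\le b-\sigma$, it shows that $|M_0(z)/N_0(z)|\le M_0(\sigma)/N_0(\sigma)$. For $|t|\le\delta b$ it also shows that $N_0(\sigma)/|N_0(z)|\le e^{2t^2/b}\le e^{2\sigma}$. Moreover, $|M_0(z)/q(z)|=|M(z)|\le2^\sigma M_0(\sigma)$. Consequently, both quantities in the lemma are at most
$$
p\,\Big(\frac{a+\sigma}{b}\Big)^\sigma\Big(\frac{C\sigma}{|z|}\Big)^{2\sigma}
\le\Big(\frac{a+\sigma}{b}\Big)^{1/2}\Big(\frac{C_0\sigma}{|z|}\Big)^{2\sigma}
$$
with some $C_0=C_0(a_0,\rho)$. Here we used $p(a+\sigma)/b\le1+\sigma/a_0$, $\sigma\ge3/2$ and $a+\sigma\le b$.

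Take $\delta=\min\big((1-\rho)/8,\,1/(4C_0)\big)$. For $|t|\ge6C_0$ we have $C_0\sigma/|z|\le1/2$, so the last factor is at most $(C_0\sigma/|t|)^2\,4^{1-\sigma}$. For $|t|\le6C_0$ both this factor and $\sigma$ are bounded.
\end{proof}

From now on $\delta$ is fixed.

\subsection{Negligibility of high frequencies}

\begin{predl}\label{trunc}
Along a subsequence,
\begin{equation}\label{low}
-\frac1{2\pi i}\int_{\Lambda\cap\{|t|\le\delta b\}}\frac{\kappa}{q}\,\Big(\frac{q-1}{\eps}\Big)^2dz\longrightarrow1 .
\end{equation}
\end{predl}

If $\eps\ge e^{-\delta b/2}$ along a subsequence, this follows at once from (\ref{id}) and (\ref{tail}). So in the rest of this subsection we assume that
$$
\eps\le e^{-\delta b/2}.
$$
Put
$$
W=d/2,\qquad \beta(t)=(1+|t|/b)^{b-1}e^{-\pi|t|}.
$$
Then $(1-\rho)b/2\le W\le b/2$, and
\begin{equation}\label{logder}
-\pi\le(\ln\beta)'(t)\le-2,\qquad t>0 .
\end{equation}
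For $0\le\sigma\le b/2$ and $|z|\ge1$, Stirling's formula gives uniformly
\begin{align*}
\ln|G(z)|&=\Big(\sigma-\frac12\Big)\ln\frac{|z|}{b}+\Big(b-\sigma-\frac12\Big)\ln\frac{|b-z|}{b}-\pi|t|+O(b)\\
&=\ln\beta(t)+O(b).
\end{align*}
For the second equality, consider separately $|t|\le b$ and $|t|\ge b$. Taking into account the simple pole at zero, we obtain
\begin{equation}\label{G}
e^{-Cb}\beta(t)\le|G(z)|\le e^{Cb}\beta(t)\max(1,1/|z|),\qquad 0\le\sigma\le W .
\end{equation}
Therefore there is $C_1=C_1(a_0,\rho)$ such that
\begin{equation}\label{Kb}
\frac{e^{-C_1b}}{\beta(t)}\le K(z)\le\frac{e^{C_1b}}{2\beta(t)},\qquad 3/2\le\sigma\le W/2 .
\end{equation}

We now define the height $\tau$ up to which (\ref{K}) keeps $q$ close to 1. If $\eps e^{C_1b}\le1$, let $\tau\ge0$ solve the equation $\beta(\tau)=\eps e^{C_1b}$. Then, by (\ref{K}) and (\ref{Kb}),
\begin{equation}\label{good}
|q(z)-1|\le1/2\qquad\mbox{for } |t|\le\tau,\quad 3/2\le\sigma\le W/2 .
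\end{equation}
Otherwise put $\tau=0$. In this case we note that (\ref{beta}) gives $K(\sigma)\le C^\sigma$ for $3/2\le\sigma\le W/2$. So $|q(\sigma)-1|\le C^\sigma e^{-\delta b/2}$. Thus in both cases, with some constant $x_1=x_1(a_0,\rho)\in(0,1/4)$,
\begin{equation}\label{tau}
\eps\le\beta(\tau)\le\eps e^{C_1b},\qquad |q(i\tau+Wx)-1|\le1/2\quad\mbox{for } x_1\le x\le2x_1 .
\end{equation}

The next lemma says that $1/q$ cannot grow too quickly above this height. On $\Lambda\cap\{|t|\ge\delta b\}$ we have $x_0\le\sigma/W\le1/2$, where $x_0=2\delta^2$.

\begin{lem}\label{prop}
There are positive numbers $\omega_b\to0$ such that on $\Lambda\cap\{|t|\ge\delta b\}$
$$
-\ln|q(z)|\le\omega_bW\exp\big(\pi\max(|t|-\tau,0)/W\big).
$$
\end{lem}

\begin{proof}
For $\delta b\le|t|\le\tau$ this follows from (\ref{good}). By symmetry, it remains to consider $t\ge\tau$. In the strip $\Pi=\{\zeta=x+iy:\ 0<x<1\}$ put
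$$
u(\zeta)=W^{-1}\ln|q(i\tau+W\zeta)|,\qquad \Phi(\zeta)=\frac{\widehat\Delta(i\tau+W\zeta)}{3^W\eps}.
$$
The function $u$ is harmonic, because $q$ has no zeros. We have to show that the positive part of $-e^{-\pi y}u(x+iy)$ tends to zero uniformly in $x_0\le x\le1/2$, $y\ge0$.

We first construct a harmonic majorant of $u$. By Plancherel's theorem and (\ref{v}), for $0\le\sigma\le W$,
$$
\frac1{2\pi}\int_{-\infty}^{\infty}|\widehat\Delta(\sigma+it)|^2dt\le\eps^2\sup_{\lambda>0}\lambda^{2\sigma}v(\lambda)\le9^W\eps^2 .
$$
Hence $\int|\Phi(x+iy)|^2dy\le1$ for $0\le x\le1$. The function $\Phi$ is bounded and analytic in the closure of $\Pi$. Therefore $|\Phi|^2\le P$, where $P$ is the Poisson integral of the boundary values of $|\Phi|^2$. On each closed interior substrip of $\Pi$ the function $P$ is bounded uniformly in $b$.

By (\ref{G}), (\ref{tau}) and (\ref{logder}), we have $\eps/|G(z)|\le e^{Cb+\pi|t-\tau|}$. Since $q=1+\widehat\Delta/G$ and $\ln(1+|\Phi|)\le1+P$, we get
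$$
u\le C+\pi|y|+P\le U:=C'\cos(x-1/2)\cosh y+P
$$
with a suitable $C'=C'(a_0,\rho)$. The function $U$ is positive and harmonic in $\Pi$.

Next, take the branch of $\ln q(i\tau+W\zeta)$ that is principal on the segment $[x_1,2x_1]$. The analytic functions $\exp\big(W^{-1}\ln q(i\tau+W\zeta)\big)$ have modulus $e^u\le e^U$, so they are locally uniformly bounded in $\Pi$. By (\ref{tau}), they tend to 1 on this segment. Vitali's theorem shows that $u\to0$ locally uniformly in $\Pi$.

Finally, every nonnegative harmonic function $H$ in $\Pi$ satisfies Harnack's inequality
$$
H(x+iy)\le Ce^{\pi(y-y_0)}H(x+iy_0),\qquad x_0\le x\le1/2,\quad y\ge y_0 .
$$
Indeed, the hyperbolic distance between $1/2+iy_0$ and $1/2+iy$ is $\pi(y-y_0)$, and the horizontal displacements cost a bounded factor. Apply this to $H=U-u$ with a fixed $y_0>0$. Since $-u\le H$, for $y\ge y_0$ we obtain
$$
-e^{-\pi y}u(x+iy)\le Ce^{-\pi y_0}\big(e^{y_0}+o(1)\big).
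$$
For $0\le y\le y_0$ the left-hand side tends to zero uniformly. As $y_0$ is arbitrary, the lemma follows.
\end{proof}

We now construct a multiplier $\chi$ that is very close to 1 well beyond the height $\tau$ and afterwards decays fast enough to suppress $1/q$. The idea resembles the approximation of $1/q$ by bounded functions in Beurling's theory of cyclic vectors \cite{Beu}.

\begin{proof}[Proof of Proposition \ref{trunc}]
Let $T=\tau+Lb$, where the constant $L\ge1$ will be chosen at the end. The constants $C$ below do not depend on $L$, although the meaning of ``sufficiently large $b$'' does. Let $n=\lceil 2W\rceil$, and put
$$
I(w)=\frac1{\Be(n,n)}\int_0^w s^{n-1}(1-s)^{n-1}ds,\qquad \xi(z)=e^{-\pi T/W}\sin\frac{\pi z}{W},
$$
$$
\chi(z)=I\big(e^{-\xi(z)}\big).
$$
We have $1/(n\Be(n,n))\le4^n$. Integrating along the segments $[0,w]$ and $[w,1]$, we find that $|I(w)|\le8^n|w|^n$ and $|1-I(w)|\le4^n|1-w|^n$ for $|w|\le1$. In the strip $0\le\sigma\le W$,
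$$
\Re\xi=e^{-\pi T/W}\sin\frac{\pi\sigma}{W}\cosh\frac{\pi t}{W}\ge0,\qquad |\xi|\le e^{\pi(|t|-T)/W}.
$$
Also $|\xi|\le e^{-\pi T/W}|z|$ for $|z|\le1$, and $|1-e^{-\xi}|\le\min(2,|\xi|)$. So in this strip
\begin{equation}\label{chi}
|\chi|\le8^ne^{-n\Re\xi},\qquad |1-\chi|\le8^n\gamma(t)\min(1,|z|),
\end{equation}
where $\gamma(t)=\min(1,e^{2\pi(|t|-T)})$. By (\ref{logder}),
\begin{equation}\label{bg}
\beta(t)\gamma(t)\le\beta(T)\,e^{-2\,||t|-T|}.
\end{equation}
Since $b/W$ is bounded and $L$ is fixed, Lemma \ref{prop} and (\ref{chi}) give on $\Lambda$
\begin{equation}\label{two}
1/|q|\le e^{o(b)}\quad\mbox{for }\delta b\le|t|\le T,\qquad\quad |\chi/q|\le8^n\quad\mbox{for }|t|\ge T .
\end{equation}
For the second bound, note that $n\Re\xi\ge W\sin(\pi x_0)\,e^{\pi(|t|-T)/W}$, which exceeds $-\ln|q|$ as soon as $\omega_be^{\pi Lb/W}\le\sin\pi x_0$.

Substitute into (\ref{id}) the identity
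$$
\Big(\frac1q-1\Big)(q-1)=(q-1)\Big(\frac\chi q-1\Big)-(1-\chi)\Big(\frac1q-1\Big),
$$
and write the result as $\eps^2=J_1-J_2$.

{\it The term $J_2$.} The function $(1-\chi)G$ is analytic in the closed strip $0\le\sigma\le W$. By (\ref{G}), (\ref{chi}) and (\ref{bg}), it is bounded there by $e^{Cb}\beta(T)e^{-2||t|-T|}$. Hence its inverse Mellin transform $\Psi$ does not depend on the line of integration, and Plancherel's theorem on the lines $\sigma=0$ and $\sigma=W$ gives
$$
\int_0^\infty|\Psi|^2(1+\lambda^d)\,\frac{d\lambda}{\lambda}\le e^{Cb}\beta(T)^2 .
$$
By Parseval's formula,
$$
J_2=p\int_0^\infty(A-A_0)\,\Psi\,\frac{d\lambda}{\lambda}=\int_0^\infty\frac{\Delta\Psi}{v}\,\frac{d\lambda}{\lambda}.
$$
By (\ref{v}), $1/v\le p\,2^d(1+\lambda^d)$. So the Cauchy--Schwarz inequality yields
$$
|J_2|\le\eps\,e^{Cb}\beta(T).
$$

{\it The term $J_1$.} By (\ref{tail}) and the boundedness of $\chi$, we may integrate over $\Lambda$. Lemma \ref{contour} and (\ref{two}) show that $|\kappa|K^2\le C$ on $\Lambda$, and that $|\kappa/q|K^2\le e^b$ on $\Lambda\cap\{|t|\le T\}$. Together with (\ref{K}) and (\ref{Kb}), this gives on these sets, respectively,
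$$
|\kappa(q-1)|\le\eps\,e^{Cb}\beta(t),\qquad |\kappa(q-1)/q|\le\eps\,e^{Cb}\beta(t).
$$
For $|t|\le T$ we write $\chi/q-1=-(q-1)/q-(1-\chi)/q$ and use (\ref{chi}). For $|t|>T$ we use $|\chi/q-1|\le8^n+1$ and $\gamma(t)=1$. In view of (\ref{bg}),
$$
\Big|J_1+\frac1{2\pi i}\int_{\Lambda\cap\{|t|\le T\}}\frac{\kappa}{q}\,(q-1)^2dz\Big|\le\eps\,e^{Cb}\beta(T).
$$

By (\ref{logder}) and (\ref{tau}), $\beta(T)\le\eps\,e^{(C_1-2L)b}$. Thus, for a sufficiently large constant $L$, both error terms are $o(\eps^2)$. This proves (\ref{low}) with $T$ in place of $\delta b$. On the part $\delta b\le|t|\le T$ of the contour we have $\sigma\ge\delta^2b$. By Lemma \ref{contour} and (\ref{two}), its contribution is at most $e^{o(b)}2^{-\delta^2b}$, which tends to zero.
\end{proof}

\subsection{Passage to the limit}

\begin{proof}[Proof of Theorem \ref{main}]
By (\ref{K}) and Lemma \ref{contour}, the integrand in (\ref{low}) is bounded by $\Omega\le C/(1+t^2)$. So we may pass to the limit under the integral sign. The limiting contour is $\Lambda_\infty=\{\sigma=3/2+\delta|t|\}$.

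We may assume that $a/b$ converges, and from now on $r\in[0,\rho]$ denotes its limit. If $r=0$, then $\Omega\to0$ pointwise, which contradicts (\ref{low}). So let $r>0$; then $a\to\infty$.

The functions
$$
f_b(\mu)=\frac{\Delta(\mu/b)}{\eps\sqrt{v(\mu/b)}}
$$
are unit vectors in the real Hilbert space ${\cal H}=L^2((0,\infty),d\mu/\mu)$. Along a subsequence they converge weakly to some $f$ with $\|f\|\le1$. By Lemma \ref{apriori} c), $v(\mu/b)\to e^{-(1-r)\mu}$. By (\ref{v}), $v(\mu/b)\le(1+\mu/(3b))^{-(1-\rho)b}$, and this bound decreases in $b$. Hence $\mu^z\sqrt{v(\mu/b)}$ converges in norm for each fixed $z$ with $\sigma>0$, and
$$
\frac{b^z\widehat\Delta(z)}{\eps}\longrightarrow g(z):=\int_0^\infty f(\mu)\,\mu^ze^{-(1-r)\mu/2}\,\frac{d\mu}{\mu}.
$$
The normalization $q(1)=1$ gives
\begin{equation}\label{g1}
g(1)=0 .
\end{equation}
Since $M_0(z)\sim a^z$, $N_0(z)\sim b^{-z}$ and $q(z)\to1$, relation (\ref{low}) turns into
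\begin{equation}\label{lim}
1=-\frac1{2\pi i}\int_{\Lambda_\infty}\frac{\Gamma(-z)}{\Gamma(z)}\,r^{z-1}g(z)^2\,dz .
\end{equation}

Write $g(z)^2$ as a double integral. The corresponding integral of the absolute value is at most $\Gamma(2\sigma)(1-r)^{-2\sigma}$. Passing to the limit in (\ref{kK}) and using Lemma \ref{contour}, we see that
$$
|\Gamma(-z)/\Gamma(z)|\,r^{\sigma-1}\,\Gamma(2\sigma)(1-r)^{-2\sigma}\le C/(1+t^2).
$$
So Fubini's theorem applies in (\ref{lim}).

For half-integer $\sigma>0$, the functional equation of the gamma function shows that $|\Gamma(-z)/\Gamma(z)|$ is largest at $t=0$, where it equals $\pi/(\Gamma(\sigma)\Gamma(\sigma+1))$. We may therefore close the contour to the right. The residues at $z=2,3,\dots$ give, for $x>0$,
$$
-\frac1{2\pi i}\int_{\Lambda_\infty}\frac{\Gamma(-z)}{\Gamma(z)}\,x^z\,dz=h(x)-x,\qquad
h(x)=\sum_{j\ge1}\frac{(-1)^{j-1}x^j}{j!\,(j-1)!}.
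$$
The term $-x$ contributes $-g(1)^2=0$ to (\ref{lim}). Thus
\begin{equation}\label{R}
\langle Rf,f\rangle=1,
\end{equation}
where $R$ is the integral operator in $\cal H$ with the symmetric kernel
$$
r^{-1}h(r\mu\nu)\,e^{-(1-r)(\mu+\nu)/2}.
$$
Here $h(x)=\sqrt x\,J_1(2\sqrt x)$, with $J_1$ the Bessel function. So $|h(x)|\le x$, and $R$ is a self-adjoint Hilbert--Schmidt operator.

Its spectrum can be read off from the Hille--Hardy formula for Laguerre polynomials, but a direct computation is just as short. For $s$ near 1 put $\varphi_s(\mu)=\mu e^{-s\mu+(1-r)\mu/2}$. Termwise integration gives
$$
R\varphi_s=s^{-2}\varphi_{1-r+r/s}.
$$
Differentiating $j$ times at $s=1$, we find that $R(\mu^j\varphi_1)$ is the product of $\varphi_1$ and a polynomial of degree $j$ with leading coefficient $(-r)^j$. The functions $\mu^j\varphi_1$, $j\ge0$, span a dense subspace of $\cal H$, by the completeness of Laguerre polynomials. As $R$ is self-adjoint, their Gram--Schmidt orthonormalization is a basis of eigenvectors, with the eigenvalues $1,-r,r^2,\dots$

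Since $r<1$ and $\|f\|\le1$, equality (\ref{R}) forces $f=\pm\varphi_1/\|\varphi_1\|$. But $\varphi_1>0$, so $g(1)\ne0$. This contradicts (\ref{g1}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
For i), take $a_0=\alpha$ and let $\rho$ tend to 1. For ii), take $a_0=1$ and $\rho=\min(k,m)/\max(k,m)$.

In iii) the law of $Z_0^2$ has the property ${\cal F}(1,m,1/2)$. So for large $m$, after a change of scale, $Z_0^2$ has the chi-square law with one degree of freedom. The denominator $V$ of the ratio then has the same law as for standard normal observations, and $\E V^{-it}\ne0$ for real $t$. Dividing by $\E V^{-it}$, we see that $\E(|Z_0|^{it};\,Z_0>0)$ and $\E(|Z_0|^{it};\,Z_0<0)$ are the same as for the standard normal law. These two functions determine the law of $Z_0$.
\end{proof}

\section{Equal degrees of freedom}

For $k=m$ the law of $Y/S$ depends only on $|\E Y^{it}|$. We change the phase of $\E Y^{it}$ by a Blaschke factor, a standard device in phase retrieval \cite{Wal}. The point is to check that the result is still a $k$-th convolution power of a probability law.

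\begin{proof}[Proof of Theorem \ref{diag}]
Let $s=a+1+iy$ with $y\ge1$, and put
$$
Q(z)=\frac{(z-s)(z-\bar s)}{(z+s)(z+\bar s)}=1+\frac{c}{z+s}+\frac{\bar c}{z+\bar s},\qquad c=\frac{2i(a+1)s}{y}.
$$
Then $Q(0)=1$, $Q(z)Q(-z)=1$, and $c$ stays bounded as $y\to\infty$. We have $Q(z)=\int u^z\nu(du)$, where $\nu=\delta_1+2\Re(cu^{s-1})\,du$ is a signed measure on $(0,1]$.

Let $\nu^*$ be the multiplicative convolution of $\nu$ with the standard gamma law of shape $a$. It is a finite signed measure with Mellin transform $Q(z)\Gamma(a+z)/\Gamma(a)$. Its Laplace transform $A(\lambda)=\int(1+\lambda u)^{-a}\nu(du)$ satisfies
\begin{equation}\label{AA}
(1+\lambda)^aA(\lambda)=1+2\Re\Big(c\int_0^1u^{iy}\Big(1+\frac{\theta(u)}{1+\lambda}\Big)^{-a}du\Big),\qquad\theta(u)=\frac1u-1 .
\end{equation}

Consider the measures $c_0\delta_0+\phi(x)\,dx$ on $[0,\infty)$ with finite norm
$$
|c_0|+\|\phi\|_{L^1}+\|x\phi(x)\|_{L^\infty}.
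$$
They form a Banach algebra under convolution, because $x(\phi_1*\phi_2)=(x\phi_1)*\phi_2+\phi_1*(x\phi_2)$. The function $(1+\theta/w)^{-a}$ is the Laplace transform, at the point $w$, of
$$
e_\theta=\delta_0+\theta\phi(\theta x)\,dx,\qquad \phi(x)=-a\;{}_1F_1(a+1;2;-x).
$$
This $\phi$ is continuous on $[0,\infty)$ and is $O(x^{-a-1})$ at infinity. Hence $e_\theta$ belongs to the algebra, is continuous in $\theta>0$, and has norm independent of $\theta$.

By the Riemann--Lebesgue lemma for Bochner integrals, $\int_0^1u^{iy}e_{\theta(u)}\,du\to0$ in norm as $y\to\infty$. So the right-hand side of (\ref{AA}) is the Laplace transform, at $1+\lambda$, of a real element that tends to $\delta_0$. For large $y$ the power series of the logarithm converges at this element. Its sum is a real element $c_1\delta_0+\phi_1(x)\,dx$ with $|x\phi_1(x)|\le\eta a$. Since $A(0)=1$, we obtain
$$
\ln A(\lambda)=\int_0^\infty(e^{-\lambda x}-1)\,e^{-x}\big(a/x+\phi_1(x)\big)\,dx .
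$$

Put $\ell(x)=k^{-1}e^{-x}(a/x+\phi_1(x))$. This function satisfies the required bounds, and it is the L\'evy density of an infinitely divisible law with Laplace transform $A^{1/k}$. This law has no atom at zero, since $\int\ell=\infty$. For a sample from it, $Y$ and $S$ both have the law $\nu^*$. The identity $Q(it)Q(-it)=1$ shows that $\E(Y/S)^{it}$ is the same as in the gamma case. Finally, $\E Y^s=0$, which is impossible for a gamma law.
\end{proof}

\section{Application to testing of exponentiality}

Let $X_1,\dots,X_n$ be a sample from a law $F$ on $(0,\infty)$, and let $H_0$ state that $F$ is exponential with unknown scale. Consider the $U$-empirical distribution function
$$
H_n(t)=\binom nk^{-1}\binom{n-k}m^{-1}\sum_{I,J}{\bf 1}\Big\{\frac1k\sum_{i\in I}X_i\le\frac tm\sum_{j\in J}X_j\Big\},
$$
where the sum runs over disjoint sets of indices with $|I|=k$ and $|J|=m$. The statistic
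$$
D_n=\sup_{t\ge0}\big|H_n(t)-F_{(2k,2m)}(t)\big|
$$
is scale-invariant. For $k=m=1$ it is the Kolmogorov type statistic of \cite{NV}. Denote by $L_n$ its attained level, and put
$$
\Delta_F=\sup_{t\ge0}\big|\E_FH_n(t)-F_{(2k,2m)}(t)\big|,
$$
which does not depend on $n$.

\begin{cor}
Let $(k,m)$ satisfy the conditions of Theorem \ref{main} with $\alpha=1$. Then for every nonexponential $F$, almost surely,
$$
\liminf_{n\to\infty}\Big(-\frac2n\ln L_n\Big)\ge\frac{4\Delta_F^2}{k+m}>0 .
$$
Thus the test is consistent and has a positive lower Bahadur slope against every alternative. If $k=m$, there are nonexponential laws under which $D_n\to0$ almost surely.
\end{cor}

\begin{proof}
Theorem \ref{main} gives $\Delta_F>0$, and the strong law for $U$-statistics gives $\liminf D_n\ge\Delta_F$. By monotonicity, $D_n$ exceeds the largest deviation at the quantiles of $F_{(2k,2m)}$ of orders $1/N,\dots,(N-1)/N$ by at most $1/N$. So, under any law with $\Delta_F=0$, Hoeffding's inequality for $U$-statistics \cite{Hoe} yields
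$$
\P(D_n\ge x)\le2N\exp\Big(-2\Big\lfloor\frac n{k+m}\Big\rfloor\Big(x-\frac1N\Big)^2\Big),\qquad x>\frac1N .
$$
We apply this under $H_0$ and let first $n$ and then $N$ tend to infinity. This proves the first assertion. The same inequality, applied to the laws of Theorem \ref{diag}, proves the last one by the Borel--Cantelli lemma.
\end{proof}

\section{Conclusion}

The failure of the ratio $X_1/X_2$ to characterize the exponential law extends to the ratios of means of any two samples of equal size. It disappears when the ratio of the sample sizes stays away from one and the larger sample is sufficiently large. In that range, the distribution of one classical statistic determines the exponential or gamma law up to scale, and the same is true of the normal law and Student's ratio.

We have not settled all cases. The constant $b_0$ comes from a compactness argument and is not explicit. The theorems do not decide small unequal sizes, such as $X_1/(X_2+X_3)$ for the exponential law, or the pairs $k\ne m$ with $k/m\to1$. We conjecture that ${\cal F}(k,m,\alpha)$ is a characterization whenever $k\ne m$.

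\end{document}
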